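\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\agent}{\mathfrak{a}}
\newcommand{\nature}{\mathfrak{n}}
\newcommand{\fh}{\mathrm{fh}}
\newcommand{\dih}{\mathrm{dih}}

\title{Averaging Policies Suffices:\\
An Elementary Saddle Point Proof for Robust POMDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robust partially observable Markov decision process (RPOMDP) describes a game in which an agent collects reward while nature picks the transition probabilities.
Bovy, Suilen, Junges, and Jansen proved that this game satisfies a saddle point condition for every finite horizon.
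Their proof passes through occupancy games, an extension of Kuhn's theorem, and convex semi-infinite games.
We show that 1)~the condition, together with an optimal agent policy, follows from one averaging formula and a least-squares argument, without invoking any result from game theory;
2)~the same proof covers the discounted infinite horizon;
and 3)~an exact Nash equilibrium, which the original theorem lists as a consequence, can fail to exist, but does exist for finite horizons when the uncertainty set is compact and the transitions are continuous.
\end{abstract}

\section{Introduction}

In a partially observable Markov decision process (POMDP), an agent acts in a stochastic environment whose state it cannot see.
A \emph{robust} POMDP (RPOMDP) also withholds the transition probabilities: an adversary, called \emph{nature}, selects them from an uncertainty set.
Bovy et al.~\cite{BSJJ} give RPOMDPs a semantics as partially observable stochastic games (POSGs).
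The semantics depends on the \emph{stickiness}, which says when nature is bound by its earlier selections, and on the \emph{order of play}.

Their main theorem~\cite[Theorem~3]{BSJJ} states that, for a finite horizon, the supremum over agent policies and the infimum over nature policies may be exchanged.
Two features make this delicate.
Nature's choices range over an arbitrary, possibly infinite set, and the value is in general neither concave nor convex in the probabilities that a policy assigns.
The original proof therefore moves to an occupancy game, converts both players' policies to mixed policies and back, and applies a theorem on convex semi-infinite games~\cite{LV}.

\paragraph{Contributions.}
We keep the game and its policies as they are.
\begin{enumerate}
\item \textbf{The saddle point condition is elementary.}
Each player can average finitely many policies (Lemma~\ref{lem:average}), and the agent's policies form a compact set (Lemma~\ref{lem:compact}).
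Minimizing a sum of squares then gives the saddle point condition and an optimal agent policy (Theorem~\ref{thm:saddle}).
One argument covers all uncertainty sets, all stickiness functions, and both orders of play.
It cites no minimax, separation, or fixed point theorem.
\item \textbf{Discounting needs no separate proof.}
Theorem~\ref{thm:saddle} also holds for the discounted infinite horizon, where~\cite{BSJJ} left the saddle point condition open.
\item \textbf{Exact equilibria need a hypothesis.}
The original theorem adds that a Nash equilibrium follows from the saddle point condition.
This is true of $\varepsilon$-equilibria for every $\varepsilon>0$ (Corollary~\ref{cor:nash}), but false in general for exact ones (Example~\ref{ex:none}).
We prove the exact statement for compact uncertainty sets and continuous transitions (Theorem~\ref{thm:nash}).
\end{enumerate}

\section{Preliminaries}\label{sec:prelim}

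We write $\Delta(X)$ for the finitely supported probability distributions on a set $X$.
For $x\in\RR^m$, the vector $x^+$ has entries $\max(x_i,0)$, and $\|x\|$ is the Euclidean norm.
The model below is that of~\cite{BSJJ}, with each player's private and public observation combined into one.

\begin{definition}[RPOMDP]
An RPOMDP consists of finite nonempty sets $S$ of states and $A$ of actions, an initial state $s_I$, a finite set $U$ of variables, a nonempty uncertainty set $\bm U\subseteq\RR^U$ of assignments, transitions $\bm T\colon\bm U\to(S\times A\to\Delta(S))$, rewards $R\colon S\times A\to\RR$, observation functions $O^\agent\colon S\to Z^\agent$ and $O^\nature\colon S\to Z^\nature$ into finite sets, a stickiness function $\mathsf{stick}\colon U\times Z^\nature\times A\to\{0,1\}$, and an order of play, either agent first or nature first.
\end{definition}

Play starts in $s_0=s_I$.
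In round $t$, the agent chooses $a_t\in A$ and nature chooses $u_t\in\bm U$.
The reward is $r_t=R(s_t,a_t)$, and $s_{t+1}$ is drawn from $\bm T(u_t)(s_t,a_t)$.
Every action is \emph{valid} for the agent.
Nature's choice $u_t$ is \emph{valid} if
\begin{equation}\label{eq:valid}
u_t(v)=u_j(v)\quad\text{whenever } j<t \text{ and } \mathsf{stick}(v,O^\nature(s_j),a_j)=1.
\end{equation}
A valid choice always exists, since $u_0$ is unrestricted and nature may repeat its last assignment.

\paragraph{Paths and histories.}
A \emph{path} is a sequence $\tau=\langle s_0,a_0,u_0,\dots,s_n\rangle$ from $s_I$ with valid choices.
We allow paths of probability zero.
Before choosing in round $t$, a player receives a \emph{signal} $o_t$ from a finite set.
The agent's signal is $O^\agent(s_t)$.
Nature's signal is $\langle O^\nature(s_t),a_t\rangle$ if the agent moves first, and $\langle O^\nature(s_t),a_{t-1}\rangle$ otherwise, where $a_{-1}\in A$ is a fixed dummy.

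A \emph{history} of a player is a finite sequence $h=\langle o_0,c_0,\dots,o_{t-1},c_{t-1}\rangle$ of that player's signals and valid choices.
We write $\emptyset$ for the empty history and $hoc$ for $h$ extended by signal $o$ and choice $c$.
A path $\tau$ of $n$ rounds determines a history of $n$ rounds for each player, denoted $h^\agent(\tau)$ and $h^\nature(\tau)$.

\paragraph{Policies.}
When choosing, a player knows its history $h$ and its new signal $o$.
In either order of play, this pair determines which choices are valid.
A \emph{policy} $\sigma$ maps each pair $(h,o)$ to a finitely supported distribution $\sigma(h,o)$ over valid choices.
We include pairs that cannot occur in play.
This is harmless, as any policy extends to them and the extension has no effect.
The agent's policies are $\pi\in\Pi$ and nature's are $\theta\in\Theta$.

\paragraph{Values.}
For a horizon $K\geq1$ and a discount factor $\gamma\in(0,1)$, let
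\[
V_\fh^{\pi,\theta}=\sum_{t=0}^{K-1}\EE[r_t\mid\pi,\theta],
\qquad
V_\dih^{\pi,\theta}=\sum_{t=0}^{\infty}\gamma^t\,\EE[r_t\mid\pi,\theta].
\]
We write $V^{\pi,\theta}$ in statements that apply to both.
A pair of policies is an \emph{$\varepsilon$-Nash equilibrium} if, by deviating alone, the agent cannot raise the value and nature cannot lower it by more than $\varepsilon$.
A \emph{Nash equilibrium} is the case $\varepsilon=0$.

\paragraph{The POSG of an RPOMDP.}
The theorem of Bovy et al.\ is phrased for a POSG $G$~\cite[Definition~5 and Appendix~E]{BSJJ}, which is the game above with each round written as two moves.
A state of $G$ stores, next to $s_t$, the values that have stuck so far and possibly the latest move.
These components are determined by the preceding path.
Between the two moves, each player's observation of $s_t$ is repeated, and on its own turn nature also sees the latest agent action.
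Erasing the extra components and the repetitions turns a path of $G$ into one of our paths, and the information of the moving player into the pair $(h,o)$, without loss.
The valid choices, rewards, and transition probabilities of each round are unchanged.
Hence $\Pi$, $\Theta$, and $V$ are also the policies and values of $G$, and everything below holds in $G$.

\section{The Saddle Point Condition}\label{sec:saddle}

We first read off two facts from the formula for the probability of a path.
We then derive the saddle point condition from these facts alone.

\subsection{Averaging and Compactness}

The \emph{weight} of a history under a policy $\sigma$ is the product of the probabilities that $\sigma$ gives to the choices in it:
\begin{equation}\label{eq:weight}
w_\sigma(\emptyset)=1,\qquad w_\sigma(hoc)=w_\sigma(h)\cdot\sigma(h,o)(c).
\end{equation}
For a path $\tau$ of $n$ rounds, put $\bm T(\tau)=\prod_{t<n}\bm T(u_t)(s_t,a_t)(s_{t+1})$.
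Sorting the factors in the probability of $\tau$ by who controls them gives
\begin{equation}\label{eq:factor}
\Pr(\tau\mid\pi,\theta)=w_\pi(h^\agent(\tau))\cdot w_\theta(h^\nature(\tau))\cdot\bm T(\tau).
\end{equation}

\begin{lemma}[Averaging]\label{lem:average}
Let $\sigma_1,\dots,\sigma_m$ be policies of one player, and let $\lambda_1,\dots,\lambda_m\geq0$ sum to $1$.
That player has a policy $\sigma$ with $w_\sigma=\sum_i\lambda_iw_{\sigma_i}$.
Against every policy of the opponent, the value of $\sigma$ is the $\lambda$-weighted average of the values of the $\sigma_i$.
\end{lemma}

\begin{proof}
Put $w=\sum_i\lambda_iw_{\sigma_i}$ and define
\[
\sigma(h,o)=\sum_i\frac{\lambda_iw_{\sigma_i}(h)}{w(h)}\,\sigma_i(h,o)\quad\text{if } w(h)>0,
\]
and $\sigma(h,o)=\sigma_1(h,o)$ otherwise.
This is a finite convex combination of finitely supported distributions over valid choices, so $\sigma$ is a policy.
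We have $w(\emptyset)=1$ and
\[
w(h)\cdot\sigma(h,o)(c)=\sum_i\lambda_iw_{\sigma_i}(h)\cdot\sigma_i(h,o)(c)=w(hoc),
\]
where all terms vanish if $w(h)=0$.
Thus $w$ satisfies the recursion~\eqref{eq:weight}, and $w=w_\sigma$.
By~\eqref{eq:factor}, the probability of each path is averaged with coefficients $\lambda_i$, and therefore so is the value.
\end{proof}

\begin{lemma}[Compactness]\label{lem:compact}
The set $\Pi$ is compact in the product topology, and $\pi\mapsto V^{\pi,\theta}$ is continuous for each $\theta\in\Theta$.
\end{lemma}

\begin{proof}
The set $\Pi$ is a countable product of copies of the simplex $\Delta(A)$, hence compact.
Fix $\theta$.
As $S$ and $A$ are finite and $\theta$ has finite supports, only finitely many paths of each length have $w_\theta(h^\nature(\tau))>0$.
By~\eqref{eq:factor}, each $\EE[r_t\mid\pi,\theta]$ is then a polynomial in finitely many coordinates of $\pi$.
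So is $V_\fh^{\pi,\theta}$.
Since rewards are bounded, $V_\dih^{\pi,\theta}$ is a uniform limit of such polynomials.
\end{proof}

\subsection{Existence of an Optimal Agent Policy}

\begin{theorem}[Saddle point condition]\label{thm:saddle}
For every RPOMDP and for both objectives,
\[
\sup_{\pi\in\Pi}\inf_{\theta\in\Theta}V^{\pi,\theta}=\inf_{\theta\in\Theta}\sup_{\pi\in\Pi}V^{\pi,\theta},
\]
and some $\pi^*\in\Pi$ attains the supremum on the left.
\end{theorem}

\begin{proof}
Let $\nu$ be the right-hand side, which is finite because rewards are bounded.
The inequality $\leq$ always holds, so we need a policy $\pi^*$ that lies in all the sets $\{\pi\mid V^{\pi,\theta}\geq\nu\}$, $\theta\in\Theta$.
By Lemma~\ref{lem:compact}, these are closed subsets of a compact space.
It therefore suffices to treat finitely many nature policies $\theta_1,\dots,\theta_m$.

Consider the vector of shortfalls
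\[
g(\pi)=\bigl(\nu-V^{\pi,\theta_1},\dots,\nu-V^{\pi,\theta_m}\bigr).
\]
By Lemma~\ref{lem:compact}, some $\pi_0$ minimizes $\|g(\pi)^+\|^2$.
Put $d=g(\pi_0)^+$.
If $d=0$, then $\pi_0$ lies in all $m$ sets, as required.
Suppose that $d\neq0$.

Let $\theta$ be the average of the $\theta_i$ with coefficients $d_i/\sum_jd_j$, as in Lemma~\ref{lem:average}.
Let $\pi_1$ maximize $V^{\pi,\theta}$, and put $e=g(\pi_1)$.
The definition of $\nu$ gives $V^{\pi_1,\theta}\geq\nu$, so
\[
d\cdot e=\Bigl(\sum_jd_j\Bigr)\bigl(\nu-V^{\pi_1,\theta}\bigr)\leq0.
\]
For $\alpha\in(0,1)$, let $\pi_\alpha$ be the average of $\pi_0$ and $\pi_1$ with coefficients $1-\alpha$ and $\alpha$, again as in Lemma~\ref{lem:average}.
Then, entrywise,
\[
g(\pi_\alpha)=(1-\alpha)g(\pi_0)+\alpha e\leq(1-\alpha)d+\alpha e.
\]
Since $x\leq y$ implies $\|x^+\|\leq\|y\|$, we obtain
\[
\|g(\pi_\alpha)^+\|^2\leq\|(1-\alpha)d+\alpha e\|^2\leq(1-\alpha)^2\|d\|^2+\alpha^2\|e\|^2.
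\]
The last expression is $\|d\|^2-2\alpha\|d\|^2+O(\alpha^2)$, which is less than $\|d\|^2$ for small $\alpha$.
This contradicts the choice of $\pi_0$.
\end{proof}

\section{Existence of Nash Equilibria}\label{sec:nash}

The saddle point condition is now proved.
This section examines the remaining assertion of~\cite[Theorem~3]{BSJJ}, that a Nash equilibrium follows from it.

\begin{corollary}[Equilibria]\label{cor:nash}
For both objectives, every RPOMDP has an $\varepsilon$-Nash equilibrium for each $\varepsilon>0$.
It has a Nash equilibrium if and only if $\theta\mapsto\sup_\pi V^{\pi,\theta}$ attains its infimum $\nu$.
\end{corollary}

\begin{proof}
Suppose $\sup_\pi V^{\pi,\theta^*}\leq\nu+\varepsilon$.
Since $\pi^*$ guarantees at least $\nu$, the value of $(\pi^*,\theta^*)$ lies in $[\nu,\nu+\varepsilon]$, and no deviation gains more than $\varepsilon$.
Such a $\theta^*$ exists for each $\varepsilon>0$, and for $\varepsilon=0$ if the infimum is attained.
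Conversely, a Nash equilibrium $(\pi',\theta')$ satisfies $\sup_\pi V^{\pi,\theta'}=\inf_\theta V^{\pi',\theta}\leq\nu$.
\end{proof}

The definition of an RPOMDP does not force this infimum to be attained.

\begin{example}[No exact equilibrium]\label{ex:none}
Take one action, one variable $p$ ranging over $(0,1)$, and $K=2$.
The initial state has reward $0$.
It moves with probability $p$ to an absorbing state with reward $1$, and otherwise stays put.
The value is the mean of nature's first choice of $p$.
This mean is positive, and nature can always make it smaller, so no Nash equilibrium exists.
The same happens on the compact set $[0,1]$ if the transition probability is $p$ for $p>0$ and $1$ for $p=0$.
\end{example}

Thus neither hypothesis of the next theorem can be dropped.
Both hold for finite uncertainty sets, and for polytopes with affine transition probabilities.
The proof uses one standard fact: the convex hull of a compact subset of $\RR^n$ is compact~\cite[Theorem~17.2]{Roc}.

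\begin{theorem}[Finite horizon Nash equilibrium]\label{thm:nash}
If $\bm U$ is compact and $\bm T$ is continuous, then the RPOMDP has a Nash equilibrium for the finite horizon objective.
\end{theorem}

\begin{proof}
Let $R(\tau)$ be the total reward of a path $\tau$ of $K$ rounds.
Grouping these paths by the agent's history, \eqref{eq:factor} gives
\[
V_\fh^{\pi,\theta}=\sum_hw_\pi(h)\,y_\theta(h),
\qquad
y_\theta(h)=\sum_{\tau\colon h^\agent(\tau)=h}w_\theta(h^\nature(\tau))\,\bm T(\tau)\,R(\tau),
\]
where $h$ ranges over the finitely many agent histories of $K$ rounds.
As weights lie in $[0,1]$, the map $y\mapsto\sup_\pi\sum_hw_\pi(h)y(h)$ is Lipschitz.
By Corollary~\ref{cor:nash}, it suffices to show that $Y=\{y_\theta\mid\theta\in\Theta\}$ is compact.

A \emph{plan} $\delta$ prescribes an assignment $\delta(o_0,\dots,o_t)\in\bm U$ for each sequence of nature's signals with $t<K$, such that~\eqref{eq:valid} holds along every sequence.
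These constraints are equalities between coordinates, so the plans form a closed subset of a finite power of $\bm U$, which is compact.
Regard a plan as the policy that follows its prescriptions, and repeats the last assignment after a deviation or beyond the horizon.
For a nature history $h$ of at most $K$ rounds, $w_\delta(h)$ is $1$ if $h$ follows $\delta$ and $0$ otherwise.
So $y_\delta$ has one term for each sequence of states and actions, with the assignments read from fixed coordinates of $\delta$.
Hence $y_\delta$ is continuous in $\delta$, and the convex hull $C$ of all $y_\delta$ is compact.
We show that $Y=C$.

Since $y_\theta$ is linear in $w_\theta$, Lemma~\ref{lem:average} gives $C\subseteq Y$.
Conversely, given $\theta$, let nature make all its draws in advance.
Go through the signal sequences in order of length, and draw $\delta(o_0,\dots,o_t)$ from $\theta(h,o_t)$, where $h$ consists of $o_0,\dots,o_{t-1}$ and the assignments already drawn for the corresponding prefixes.
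These finitely many draws produce a random plan with finite support.
By the chain rule, a given history $h$ follows this plan with probability $w_\theta(h)$.
Thus $w_\theta(h)=\EE[w_\delta(h)]$, and $y_\theta=\EE[y_\delta]\in C$.
\end{proof}

\section{Related Work}

We first compare our proof with the closest results, and then give the origins of its ingredients.

\subsection{Saddle Points in Robust Models}

The proof of Bovy et al.~\cite[Appendix~G]{BSJJ} builds a sufficient statistic and an occupancy game.
It then establishes both directions of Kuhn's equivalence for nature's infinite action set, and checks the hypotheses of a theorem of L\'opez and Vercher~\cite{LV}.
The nature first order is adapted separately.
Of this material, Section~\ref{sec:saddle} retains only the conditioning formula in Lemma~\ref{lem:average}.
They apply that formula to mixtures of deterministic policies.
Applied to arbitrary policies, it makes the conversion to mixed policies unnecessary for the saddle point condition.

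For finite games, the usual route combines the theorems of Kuhn and von Neumann.
Kaplowitz et al.~\cite{Kap} take it for state-adversarial MDPs, with a further limit argument for discounting.
For RPOMDPs, this route needs both theorems and a passage from finite to infinite uncertainty sets, whereas Section~\ref{sec:saddle} assumes neither theorem.
Latha et al.~\cite{Lat} reduce RPOMDPs to finite POSGs when the uncertainty is dynamic, $(s,a)$-rectangular, and polytopic.
Li and Zhou~\cite{LZ} prove strong duality for fully observable MDPs under static uncertainty, also for uncountable state and action spaces, by randomizing over pure strategies and citing a minimax theorem.
Their exact saddle point, in which nature may use any prior, assumes compactness and continuity as Theorem~\ref{thm:nash} does.

\subsection{Origins of the Techniques}

The ingredients of our proof are classical.
The weights~\eqref{eq:weight} are the realization plans of the sequence form~\cite{KM,vS}.
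The formula in Lemma~\ref{lem:average} and the advance drawing in Theorem~\ref{thm:nash} go back to Kuhn~\cite{Kuhn}.
That averaging and one-sided compactness suffice for a minimax equality is Fan's theorem~\cite{Fan}, which Borwein and Zhuang~\cite{BZ} prove briefly by separation.
Our proof of Theorem~\ref{thm:saddle} reproves the case that we need.
Its least-squares step is a form of the nearest point argument of von Neumann and Morgenstern~\cite{vNM}.
Averaging in proportion to positive shortfalls is familiar from approachability~\cite{Bla} and regret matching~\cite{HM}.
Our contribution is to apply these ideas directly to the policies of an RPOMDP.

\section{Conclusion}

The saddle point condition for RPOMDPs rests on two facts: both players can average policies, and the value is continuous on the agent's compact policy set.
Neither fact depends on the stickiness, the order of play, or the shape of the uncertainty set, and both persist under discounting.
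Regularity of the uncertainty set and the transitions is needed only for nature to attain its optimum.
We have not determined whether, under the hypotheses of Theorem~\ref{thm:nash}, nature can attain the discounted optimum with finitely supported choices.

\end{document}
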